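\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Diffusion-induced oscillations\\ in a single reversible binding reaction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that diffusion can turn one mass-action binding reaction
$X+S\rightleftharpoons Y$ into an oscillator. The ligand $X$ is produced at a
constant rate, decays, and is absorbed at the boundary, while $S$ and $Y$ are
confined. All solutions converge if $S$ and $Y$ diffuse equally fast. On every
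smooth bounded domain, if $Y$ is sufficiently slower than both $X$ and $S$,
then suitable parameters make the unique steady state unstable and generic
solutions nonconvergent, and periodic solutions bifurcate as the production
rate varies. On an interval, with $X$ and $S$ diffusing equally fast, a
diffusion ratio of $100$ suffices, and large ratios admit stable limit cycles.
\end{abstract}

\section{Introduction}

The subject of this paper is the reaction-diffusion system
\begin{equation}\label{model}
\begin{aligned}
x_t&=z-\delta x+k_1y-k_2sx+d_X\Delta x,\\
s_t&=k_1y-k_2sx+d_S\Delta s,\\
y_t&=-k_1y+k_2sx+d_Y\Delta y,
\end{aligned}
\end{equation}
on a smooth bounded domain $\Omega$, with
\begin{equation}\label{bc}
x=0,\qquad \frac{\partial s}{\partial\mathbf n}
=\frac{\partial y}{\partial\mathbf n}=0\qquad\text{on }\partial\Omega .
\end{equation}
All coefficients are positive constants.

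In biological terms, a ligand $X$ is made at rate $z$, is degraded, and binds
reversibly to a substrate or carrier $S$ to form a complex $Y$. The ligand can
escape through the boundary and the carrier cannot. Without diffusion, this is
the transcriptional module of \cite{Russo}. With a boundary permeable only to
the ligand, it is a version of the classical model of facilitated diffusion
\cite{Wyman,Ebel}.

There are good reasons to expect that no diffusion-induced instability can
occur here. The kinetics contain neither autocatalysis nor repression. The ODE
is contractive in a weighted $L^1$ norm once the total substrate is fixed
\cite{Russo}; see \cite{AAS} for a general theory of such networks. For the
closed reaction, entropy methods give convergence whatever the diffusion
constants \cite{DF,FT}. Aminzare and Sontag \cite{AS} proved that contraction
in a diagonally weighted $L^p$ norm survives diffusion, and \eqref{model} was
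their motivating example. To apply their theorem they assumed that $d_S=d_Y$,
which allows $s$ to be eliminated, and they made the same assumption in
\cite{AS2}. In \cite{AS} all species satisfy no-flux conditions, but the
argument works equally well for \eqref{bc}. One would like to know whether
$d_S=d_Y$ is more than a technical convenience.

We show that it is. On \emph{every} smooth bounded domain, if $d_Y$ is small
enough compared with $d_X$ and $d_S$, there is an open set of parameters for
which the unique steady state is unstable and generic solutions stay bounded
without converging. The number of unstable modes can be made arbitrarily large
by increasing the diffusion ratio, and periodic solutions bifurcate as $z$
varies (Theorem~\ref{main}). On an interval with $d_X=d_S$, instability is
possible as soon as $d_S\ge100\,d_Y$ (Theorem~\ref{hundred}), and for large
ratios there are attracting periodic solutions (Theorem~\ref{stable}). The
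required ordering is the natural one: the complex is the slowest species.

The mechanism is a hidden feedback loop. The ligand saturates the carrier in a
central core $\Sigma$. Complex is formed on the rim of the core and outside
it, and diffuses slowly to the boundary, where it is unloaded. The freed
carrier returns almost at once. If the core grows, then more complex reaches
the boundary after a delay, and the returning carrier shrinks the core. The
gain of this loop is about $(|\Sigma|/|\Omega|)\,d_S/d_Y$, which can be large.

The closest mechanism that we know in the literature is the thermostat model
of Guidotti and Merino \cite{GM}, where diffusion between an actuator and a
sensor causes a Hopf bifurcation. Diffusive delays also produce oscillations
in models with gene repression \cite{CPS}, with activator-inhibitor feedback
\cite{MDH}, or with a scalar equation coupled to a diffusing field \cite{PS}.
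Mass-action networks with no imposed feedback are known to form patterns
\cite{SOU,PAH,CMU}, including numerically computed time-periodic ones
\cite{CMU}, but these networks contain several binding reactions. To our
knowledge, oscillations have not previously been obtained from a single one.
Our proof passes through the fast reaction limit, studied for the closed
system in \cite{BPR}, and then treats the loop by complex analysis.

The results have three limitations. The absorbing boundary matters, since
with no-flux conditions for all species the uniform steady state is linearly
stable (Remark~\ref{noflux}). We make no claim about diffusion ratios near
one. Finally, we prove stability of periodic solutions only on an interval.

\section{Characteristic values and Hopf bifurcation}

We first collect the tools from spectral and bifurcation theory that will be
used.

\subsection{Holomorphic operator functions}

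\begin{definition}
Let $\Pi\subset\mathbb C$ be open and connected, and let $T$ be a holomorphic
function from $\Pi$ to the compact operators on a Banach space. A point
$\lambda_0$ is a \emph{characteristic value} if $f=T(\lambda_0)f$ has a
solution $f\ne0$. It is \emph{simple} if $f$ is unique up to a scalar and
$T'(\lambda_0)f$ is not in the range of $I-T(\lambda_0)$.
\end{definition}

The last condition says that no function $f+(\lambda-\lambda_0)f_1$ solves the
equation with error $O(|\lambda-\lambda_0|^2)$. It is therefore unaffected by
holomorphic elimination of unknowns, and for an ordinary eigenvalue problem it
means algebraic simplicity.

\begin{proposition}[\cite{GS}]\label{gs}
Suppose that $I-T(\lambda)$ is invertible for some $\lambda\in\Pi$, and that
$T_n\to T$ in norm, locally uniformly on $\Pi$. Then the characteristic values
of $T$ are isolated. A compact set that contains none of them contains none
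for $T_n$, if $n$ is large. A small disc around one of them contains at least
one for $T_n$, if $n$ is large. If the value for $T$ is simple, then the value
for $T_n$ in that disc is unique and simple.
\end{proposition}

\subsection{Periodic orbits}

Consider a semilinear parabolic equation in the sense of \cite{Henry}, with
compact resolvent, a smooth nonlinearity, and a steady state that depends
smoothly on a real parameter $\gamma$. The next two statements carry over from
finite dimensions by center manifold reduction \cite[Ch.~6]{Henry}.

\begin{proposition}\label{hopf}
\begin{enumerate}
\item \textup{\cite{CMY}} Suppose that $0$ is not an eigenvalue at $\gamma_*$,
that there are no imaginary eigenvalues for nearby $\gamma\ne\gamma_*$, and
that the dimension of the unstable subspace differs on the two sides of
$\gamma_*$. Then there are nonconstant periodic orbits, for parameters
$\gamma_n\to\gamma_*$, which converge to the steady state.
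\item \textup{\cite{HKW}} Suppose that at $\gamma_*$ there is a simple pair of
nonzero imaginary eigenvalues $\pm\lambda_0$, and that all other eigenvalues
have negative real part. Let
$\dot A=\lambda_0A+\Lambda A^2\bar A+\cdots$ be the normal form. If
$\re\Lambda<0$, then for each $\gamma$ near $\gamma_*$ at which the pair has
positive real part, there is a small, exponentially orbitally stable periodic
orbit.
\end{enumerate}
\end{proposition}

As in the frequency domain method of \cite{MC}, the number $\Lambda$ can be
computed after eliminating unknowns. Write the equation as
\[
f=T(\partial_t)f+\mathcal N(f),
\]
where $\mathcal N$ consists of terms of degree at least two, built from
bounded multilinear maps and holomorphic operator functions of $\partial_t$.
Substitute $f=\sum_{1\le i+j\le3}f_{ij}A^i\bar A^j$, with
$f_{ji}=\bar f_{ij}$ and $\dot A=\lambda_0A+\Lambda A^2\bar A$, and discard
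terms of degree above three. Then $\partial_t$ acts as a finite matrix, so
$T(\partial_t)$ is well defined. Matching coefficients gives
\begin{equation}\label{match}
\begin{aligned}
(I-T(\lambda_0))f_{10}&=0,&\qquad (I-T(2\lambda_0))f_{20}&=\mathcal N_{20},\\
(I-T(0))f_{11}&=\mathcal N_{11},&
(I-T(\lambda_0))f_{21}&=\Lambda T'(\lambda_0)f_{10}+\mathcal N_{21},
\end{aligned}
\end{equation}
where $\mathcal N_{ij}$ depends only on coefficients of lower degree. If
$\lambda_0$ is simple and $0,2\lambda_0$ are not characteristic values, these
equations determine $\Lambda$, up to the positive factor that comes from
rescaling $f_{10}$. We use them to define $\Lambda$ for our limiting equations
as well. Equivalent forms of an equation have the same formal solutions, and
hence the same $\Lambda$.

\begin{lemma}\label{cont}
In this situation, let $T_n\to T$ as in Proposition~\ref{gs}, and let $T_n$
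have imaginary characteristic values $\lambda_n\to\lambda_0$. Suppose that the
maps forming the quadratic and cubic terms of $\mathcal N_n$ are uniformly
bounded and converge strongly to those of $\mathcal N$, locally uniformly in
$\lambda$. Then $\Lambda_n\to\Lambda$, with suitable normalizations.
\end{lemma}

\begin{proof}
By simplicity and norm convergence, the right and left null vectors of
$I-T_n(\lambda_n)$ can be chosen to converge. Hence $f_{20}$, $f_{11}$ and
$\mathcal N_{21}$ converge. Apply the left null vector to the last equation of
\eqref{match}. The coefficient of $\Lambda_n$ has a nonzero limit, again by
simplicity.
\end{proof}

\section{Steady states}

\begin{assumption}\label{as}
The set $\Omega\subset\R^m$, $m\ge1$, is a bounded connected domain with
smooth boundary, and $d_X,d_S,d_Y>0$.
\end{assumption}

Write $\av f$ for the mean of $f$ over $\Omega$, and $\Delta_D,\Delta_N$ for
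the Dirichlet and Neumann Laplacians. Fix $p>\max(m,2)$. The problem
\eqref{model}--\eqref{bc} defines a smooth local semiflow on
$\mathbf X=W^{1,p}_0\times W^{1,p}\times W^{1,p}$, which preserves
nonnegativity and the total substrate $S_Y=\av{s+y}$.

\begin{definition}
A \emph{class} is the set of nonnegative elements of $\mathbf X$ with a given
$S_Y>0$. The \emph{parameters} are $(k_1,k_2,z,\delta,S_Y)$. The
\emph{eigenvalues} of a steady state are those of the linearization,
restricted to perturbations that do not change $S_Y$.
\end{definition}

Replace $x,s,y,t$ by $d_Xx,\ d_Ss,\ d_Yy,\ d_Yt$, replace $\delta$ by
$\delta/d_X$, and keep the same letters. The system becomes
\begin{equation}\label{scaled}
\alpha x_t=\Delta x+z-\delta x-r,\qquad
\eps s_t=\Delta s-r,\qquad
y_t=\Delta y+r,\qquad r=k(xs-Ky),
\end{equation}
where
\[
\alpha=\frac{d_Y}{d_X},\qquad\eps=\frac{d_Y}{d_S},\qquad
k=\frac{k_2}{d_Xd_S},\qquad K=\frac{k_1d_Xd_S}{k_2d_Y}.
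\]
The conserved quantity is now $\av{\eps s+y}$. For fixed diffusion constants,
$k$ and $K$ can be chosen freely. All proofs use \eqref{scaled}, and we allow
$z=0$ or $\delta=0$ in intermediate steps. At a steady state, $s+y$ is
harmonic with zero normal derivative, so it equals a constant $M$.

\begin{lemma}\label{maxp}
Let $s,x\ge0$ be smooth functions and $w\ge0$ a constant. Suppose that
\[
(\delta-\Delta_D)\xi=-\rho,\qquad-\Delta_N\eta=\rho,\qquad
\rho=k\big(s\xi+x(w-\eta)-K\eta\big).
\]
Then $0\le\eta\le w$. If $w=0$, then $\xi=\eta=0$.
\end{lemma}

\begin{proof}
The function $v=\xi+\eta$ satisfies $(\delta-\Delta)v=\delta\eta$ and equals
$\eta$ on $\partial\Omega$. Hence $\min\eta\le v\le\max\eta$. At a maximum
point of $\eta$ we therefore have $\xi\le0$. We also have
$\rho=-\Delta\eta\ge0$ there; at a boundary point this uses the Neumann
condition. These inequalities exclude $\max\eta>w$. A negative minimum is
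excluded in the same way. If $w=0$, then $\eta=0$, and so $v=0$.
\end{proof}

\begin{proposition}\label{steady}
For all diffusion constants and all $z,\delta\ge0$, there is exactly one
nonnegative steady state for each $M>0$, and exactly one in each class. Zero
is not an eigenvalue, and the steady state depends analytically on the
parameters, whether $M$ or $S_Y$ is prescribed. If $z>0$, then $s$ and $y$ are
positive on $\bar\Omega$.
\end{proposition}

\begin{proof}
Given a continuous $s$ with $0\le s\le M$, solve in turn
\[
(\delta+ks-\Delta_D)x=z+kK(M-s),\qquad (k(x+K)-\Delta_N)\tilde s=kKM .
\]
Then $x\ge0$ and $0<\tilde s\le M$. By Schauder's theorem $s\mapsto\tilde s$
has a fixed point, which gives a smooth steady state with $y=M-s$. If $z>0$
then $x>0$ in $\Omega$, and $(k(x+K)-\Delta_N)y=kMx$ gives $y>0$.

The difference $(\xi,\sigma,\eta)$ of two steady states satisfies the
equations of Lemma~\ref{maxp}, with $w=\sigma+\eta$, with $s$ taken from one
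state and $x$ from the other. This gives uniqueness for each $M$. Uniqueness
and elliptic estimates give continuity in $M$ and in the other parameters.
Since $\av{\eps s+y}$ lies between $\eps M$ and $M$, every class contains a
steady state.

If two steady states lie in the same class, order them so that $w\ge0$. The
lemma gives $\sigma,\eta\ge0$, and $\av{\eps\sigma+\eta}=0$ forces $w=0$. So
they coincide. The same argument shows that the linearization has trivial
kernel, with either $M$ or $S_Y$ fixed. Analyticity follows from the implicit
function theorem.
\end{proof}

The eigenvalue problem at the steady state $(x,s,y)$ is
\begin{equation}\label{eig}
\begin{gathered}
(\alpha\lambda+\delta-\Delta_D)\xi=-\rho,\qquad
(\eps\lambda-\Delta_N)\sigma=-\rho,\qquad
(\lambda-\Delta_N)\eta=\rho,\\
\rho=k(s\xi+x\sigma-K\eta),\qquad\av{\eps\sigma+\eta}=0 .
\end{gathered}
\end{equation}
Multiply the first three equations by $s\bar\xi$, $x\bar\sigma$, $K\bar\eta$,
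add, and integrate. This gives
\begin{multline}\label{energy}
\lambda\int\big(\alpha s|\xi|^2+\eps x|\sigma|^2+K|\eta|^2\big)
+\int\Big(s|\nabla\xi|^2+x|\nabla\sigma|^2+K|\nabla\eta|^2
+\delta s|\xi|^2+\frac{|\rho|^2}k\Big)\\
=-\int\big(\bar\xi\,\nabla s\cdot\nabla\xi
+\bar\sigma\,\nabla x\cdot\nabla\sigma\big).
\end{multline}

\begin{remark}\label{noflux}
For $z=0$ the steady state is $(0,M,0)$ and the right side of \eqref{energy}
vanishes. If $\re\lambda\ge0$, we get $\xi=\rho=0$, and then $\eta=\sigma=0$.
So all eigenvalues have negative real part. The same identity gives linear
stability of the uniform steady state when $z,\delta>0$ and all three species
have no-flux conditions.
\end{remark}

\begin{proposition}\label{global}
Every nonnegative solution of \eqref{model}--\eqref{bc} exists for all
$t\ge0$ and is uniformly bounded. If $d_S=d_Y$ and $\delta>0$, it converges
exponentially in $L^1$ to the steady state in its class.
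\end{proposition}

Both statements follow from known methods, those of \cite{Pierre} and
\cite{AS} respectively. Proofs are given in the Appendix.

\section{Main Result}

\begin{theorem}\label{main}
Let Assumption~\ref{as} hold and let $N\ge1$. There is $R=R(\Omega,N)$ such
that, whenever
\[
\min(d_X,d_S)\ge R\,d_Y,
\]
there is a nonempty open set of positive parameters
$(k_1,k_2,z,\delta,S_Y)$ for which \eqref{model}--\eqref{bc} has the following
properties.
\begin{enumerate}
\item The unique steady state has at least $N$ distinct eigenvalues with
positive real part.
\item The initial data whose solutions converge in $L^1$ as $t\to\infty$ form
a meagre subset of the class.
\item With $k_1,k_2,\delta,S_Y$ held fixed, there are production rates
$z_n\to z_*\in(0,z)$ for which the class contains a nonconstant time-periodic
solution.
\end{enumerate}
\end{theorem}

\begin{remark}
Thus, without the assumption $d_S=d_Y$, the PDE need not be contractive on its
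classes in any norm. It need not entrain to periodic inputs either, since a
constant input has every period.
\end{remark}

The proof requires several lemmas. Until Lemma~\ref{dynamics}, we take
$\delta=0$, $M=1$ and $\alpha,\eps\le1$. We first let $k\to\infty$. Denote by
$\tau$ the solution of $-\Delta_D\tau=1$.

\begin{lemma}\label{profile}
Fix $K,z>0$. As $k\to\infty$, the steady state $(x_k,s_k,y_k)$ converges
uniformly on $\bar\Omega$ to the nonnegative solution of
\begin{equation}\label{limit}
x+y=z\tau,\qquad s+y=1,\qquad xs=Ky .
\end{equation}
\end{lemma}

\begin{proof}
Put $\chi_k=x_k+y_k$ and $B_k=\max_{\partial\Omega}y_k\le1$. Since
$-\Delta\chi_k=z$,
\[
z\tau\le\chi_k\le z\tau+B_k .
\]
Also $-\Delta_Ny_k=kF(\chi_k,y_k)$, where $F(\chi,y)=(\chi-y)^+(1-y)^+-Ky$.
This function is nondecreasing in $\chi$, and $F+Ky$ is nonincreasing in $y$.
For $\chi\ge0$ it has a unique zero $y=\Upsilon(\chi)$, which is continuous in
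$\chi$ and satisfies $\Upsilon(\chi)\le\chi/(1+K)$.

Let $\chi$ be a continuous function with $\chi_k\le\chi$ for large $k$. Given
$\theta>0$, choose a smooth $\phi$ with zero normal derivative and
$\theta\le\phi-\Upsilon(\chi)\le2\theta$. At a positive maximum of $y_k-\phi$
we would have
\[
0\le-\Delta(y_k-\phi)\le kF(\chi,\phi)+\Delta\phi\le-kK\theta+\Delta\phi,
\]
which is false for large $k$. So $y_k\le\Upsilon(\chi)+2\theta$ for large $k$.
The corresponding lower bound is proved in the same way.

Let $B=\limsup B_k$ and take $\chi=z\tau+B+\theta$. Restricting to
$\partial\Omega$ and letting $\theta\to0$ gives $B\le B/(1+K)$, so $B=0$.
Therefore $\chi_k\to z\tau$ and $y_k\to\Upsilon(z\tau)$ uniformly.
\end{proof}

For the profile \eqref{limit}, define
\[
q=s+x+K,\qquad a=s/q,\qquad b=x/q,\qquad c=K/q .
\]
Define $q_k,a_k,b_k$ in the same way for finite $k$. Since $s,s_k\le1$ and
$s(x+K)=K$, we have
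\begin{equation}\label{abc}
a,\,a_k\le\frac1{1+K},\qquad q\ge2\sqrt K,\qquad c\le\frac{\sqrt K}2,\qquad
b=0\ \text{ on }\partial\Omega .
\end{equation}
Let $\mu>0$ be the smallest positive eigenvalue of $-\Delta_D$ or $-\Delta_N$,
and let $\Pi=\{\re\lambda>-\mu\}$. Set
\[
\mathcal W(\lambda)=-(1-\eps)\lambda(\eps\lambda-\Delta_N)^{-1}.
\]
This is holomorphic on $\Pi$, with
$\mathcal W(0)\eta=-\frac{1-\eps}{\eps}\av\eta$. The limiting eigenvalue
problem will be
\begin{equation}\label{fast}
(\lambda-\Delta_D)v=(1-\alpha)\lambda\xi,\qquad
w=\mathcal W(\lambda)(v-\xi),\qquad
\xi=b(v-w)+cv .
\end{equation}

\begin{lemma}\label{fastlemma}
There are holomorphic functions $T_k$, $0<k\le\infty$, from $\Pi$ to the
compact operators on $C(\bar\Omega)$, with the following properties. The
equation $\eta=T_k(\lambda)\eta$ is equivalent to \eqref{eig} for finite $k$,
and to \eqref{fast} for $k=\infty$. The operator $I-T_\infty(0)$ is
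invertible, and $T_k\to T_\infty$ in norm, locally uniformly on $\Pi$.
\end{lemma}

\begin{proof}
In \eqref{eig} put $v=\xi+\eta$ and $w=\sigma+\eta$. Adding the second and
third equations gives $w=\mathcal W(\lambda)\eta$; at $\lambda=0$ this uses
the constraint on the mean. Adding the first and third gives
\[
(\alpha\lambda-\Delta)v=-(1-\alpha)\lambda\eta,\qquad
v=\eta\ \text{ on }\partial\Omega .
\]
Write the solution as $v=\mathcal V(\lambda)\eta$. Then $H=\mathcal V(0)$ is
harmonic extension of boundary values, and has norm one. The operators
$\mathcal V(\lambda)-H$ and $\mathcal W(\lambda)$ are compact.

The remaining equation is $(kq_k-\Delta_N)\eta=k(s_kv+x_kw)-\lambda\eta$,
that is,
\[
\eta=P_k\Big(a_kv+b_kw-\frac{\lambda\eta}{kq_k}\Big),\qquad
P_k=(kq_k-\Delta_N)^{-1}kq_k .
\]
The operator $P_k$ is compact and positive, and $P_k1=1$, so its norm is one.
For smooth $\phi$ with zero normal derivative,
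$P_k\phi-\phi=P_k(\Delta\phi/(kq_k))\to0$. Hence $P_k\to I$ strongly. By
\eqref{abc}, Lemma~\ref{profile} and the Neumann series,
\[
\mathcal S_k=(I-P_ka_kH)^{-1}P_k\longrightarrow
\mathcal S_\infty=(I-aH)^{-1}
\]
strongly, with bounded norms. Define
\[
T_k(\lambda)=\mathcal S_k\Big(a_k(\mathcal V(\lambda)-H)
+b_k\mathcal W(\lambda)-\frac\lambda{kq_k}\Big),
\]
omitting the last term for $k=\infty$. The expression in parentheses converges
in norm to a compact operator. Strong convergence is uniform on compact sets,
so $T_k\to T_\infty$ in norm, locally uniformly in $\lambda$.

For $k=\infty$ the equation is $\eta=av+bw$. On $\partial\Omega$ we have
$v=\eta$, $b=0$ and $a<1$, so $v=0$ there. With $\xi=v-\eta$ we obtain
\eqref{fast}, and these steps are reversible. At $\lambda=0$, \eqref{fast}
says that $v=0$ and that $w$ is a constant with
$(\eps+(1-\eps)\av b)w=0$. So $I-T_\infty(0)$ is injective, hence invertible.
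\end{proof}

The same proofs apply if $K$ and $z$ vary with $k$ and have positive limits.
So the convergence is uniform for $(K,z)$ in compact subsets of
$(0,\infty)^2$.

The delay between the core and the boundary is described by the solution of
\[
\Delta h_\lambda=\lambda h_\lambda\ \text{ in }\Omega,\qquad
h_\lambda=1\ \text{ on }\partial\Omega .
\]
Let $\Omega_0=\{\tau\ge\frac12\max\tau\}$, a compact subset of $\Omega$.

\begin{lemma}\label{zeros}
For each $N$ there is $g>0$ such that, for every probability measure $\nu$ on
$\Omega_0$, the function $1+g\int h_\lambda\,d\nu$ has at least $N$ distinct
zeros with $\re\lambda>0$.
\end{lemma}

\begin{proof}
For $\re\lambda\ge0$, $|h_\lambda|^2$ is subharmonic, so $|h_\lambda|\le1$.
Let $L=\operatorname{diam}\Omega$ and
$L_0=\operatorname{dist}(\Omega_0,\partial\Omega)/\sqrt m$. For $\lambda>0$
and $\omega^0\in\Omega_0$,
\begin{equation}\label{hbounds}
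e^{-L\sqrt\lambda}\le h_\lambda(\omega^0)\le2m\,e^{-L_0\sqrt\lambda}.
\end{equation}
This follows by comparison with the two exact solutions
\[
e^{\sqrt\lambda(\omega_1-\omega_1^0-L)}\qquad\text{and}\qquad
\sum_{j=1}^m\frac{\cosh(\sqrt\lambda(\omega_j-\omega_j^0))}
{\cosh(L_0\sqrt\lambda)} .
\]

Suppose that the assertion fails for each $g=e^n$, with a measure $\nu_n$. On
$\re\zeta>0$ define
\[
\psi_n(\zeta)=\frac1n\log\Big|1+e^n\int h_{n^2\zeta}\,d\nu_n\Big| .
\]
Then $\psi_n\le2$ everywhere, $\psi_n\ge0$ on the real axis, and $\psi_n$ is
harmonic outside a set of fewer than $N$ points. Pass to a subsequence along
which these points converge in the Riemann sphere. By Harnack's inequality, a
further subsequence converges, outside a finite set, to a harmonic function
$\psi\le2$.

Near an exceptional point $\zeta_0$, B\^ocher's theorem expresses $\psi$ as a
harmonic function plus a nonnegative multiple of $\log|\zeta-\zeta_0|$. If
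$\zeta_0$ is real, the multiple is zero, because $\psi\ge0$ on the real axis.
Thus $\psi$ is real analytic on $(0,\infty)$. By \eqref{hbounds},
$\psi(\zeta)=0$ for $\zeta>L_0^{-2}$, while
$\psi(\zeta)\ge1-L\sqrt\zeta>0$ for small $\zeta$. This is a contradiction.
\end{proof}

\begin{lemma}\label{unstable}
For each $N$, if $\alpha$ and $\eps$ are small enough, there are $k,K,z>0$ for
which \eqref{eig} has at least $N$ distinct eigenvalues with positive real
part.
\end{lemma}

\begin{proof}
Take $g$ from Lemma~\ref{zeros}. It suffices to prove the assertion along a
subsequence of an arbitrary sequence $(\alpha,\eps)\to(0,0)$.

\emph{Choice of parameters.} The level sets of $\tau$ have measure zero,
because $\Delta\tau=-1$. We can therefore choose $z$ so that
$\Sigma=\{z\tau>1\}$ has volume $g\eps|\Omega|$. For small $\eps$,
$\Sigma\subset\Omega_0$. By \eqref{limit}, $x-s=z\tau-1$ and $xs\le K$, so
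$b\to\mathbf 1_\Sigma$ almost everywhere as $K\to0$. Choose $K\le\eps$ with
$\|b-\mathbf 1_\Sigma\|_1\le\eps^2$. Then $\|b\|_p\to0$ and
$\|c\|_\infty\to0$. Along a subsequence,
\begin{equation}\label{weak}
\frac{b\,d\omega}{\eps|\Omega|}\rightharpoonup g\nu
\end{equation}
for a probability measure $\nu$ on $\Omega_0$.

\emph{Reduction to one equation.} All estimates below are locally uniform in
$\lambda\in\Pi$. We look for a solution of \eqref{fast} with $w=1+\tilde w$
and $\av{\tilde w}=0$. With $\eta=v-\xi$, the equations are
\[
v=(1-\alpha)\lambda(\lambda-\Delta_D)^{-1}\xi,\qquad
\tilde w=\mathcal W(\lambda)(\eta-\av\eta),\qquad
\xi=-b+b(v-\tilde w)+cv,
\]
together with the scalar condition
\[
\Psi(\lambda):=1+\frac{1-\eps}\eps\av\eta=0 .
\]
The maps $\xi\mapsto v$ and $\xi\mapsto\tilde w$ are bounded from $L^p$ to
$C(\bar\Omega)$, uniformly in $\alpha$ and $\eps$. Since $b,c\to0$ in $L^p$,
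the equation for $\xi$ can be solved by a Neumann series in $L^p$. Its
solution is continuous in $\omega$, holomorphic in $\lambda$, and tends to
zero in $L^p$. Hence $v,\tilde w\to0$ uniformly. Also
$\|v\|_1\le C\|\xi\|_1$, so
\[
\|\xi+b\|_1\le\|b\|_1\|v-\tilde w\|_\infty+C\|c\|_\infty\|\xi\|_1 .
\]
Since $\|b\|_1=O(\eps)$, this gives $\|\xi+b\|_1=o(\eps)$.

\emph{The limit.} From $\lambda(\lambda-\Delta_D)^{-1}1=1-h_\lambda$ and the
symmetry of the resolvent,
\[
\int\eta=(1-\alpha)\int(1-h_\lambda)\xi-\int\xi
=-\int\big(h_\lambda+\alpha(1-h_\lambda)\big)\xi .
\]
By \eqref{weak}, $\Psi(\lambda)\to1+g\int h_\lambda\,d\nu$. By
Lemma~\ref{zeros} and Hurwitz's theorem, $\Psi$ eventually has $N$ distinct
zeros with positive real part. Each is a characteristic value of $T_\infty$.
Now fix $\alpha,\eps,K,z$, and apply Lemma~\ref{fastlemma} and
Proposition~\ref{gs} with $k$ large.
\end{proof}

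\begin{lemma}\label{dynamics}
Suppose that, for some parameters with $z>0$ and $\delta\ge0$, the steady
state has $N\ge1$ distinct eigenvalues with positive real part. Then, for the
same diffusion constants, the three conclusions of Theorem~\ref{main} hold on
a nonempty open set of positive parameters.
\end{lemma}

\begin{proof}
By Proposition~\ref{steady}, the $N$ eigenvalues persist under small changes
of parameters, so we may assume $\delta>0$.

\emph{Imaginary eigenvalues.} Vary only $z$. Let $\mathcal Z$ be the set of
$z\ge0$ for which two eigenvalues have sum zero. The linearization is a
bounded perturbation of a nonpositive self-adjoint operator on $L^2$. So,
locally in $z$, all eigenvalues with $\re\lambda\ge0$ lie in a fixed disc
about the origin, and so does every pair with sum zero. A Riesz projection for
a slightly larger disc gives a matrix $B(z)$, analytic in $z$. Locally,
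$\mathcal Z$ is the zero set of
\[
\det\big(B(z)\otimes I+I\otimes B(z)\big).
\]
Hence the accumulation points of $\mathcal Z$ form an open and closed subset
of $[0,\infty)$. By Remark~\ref{noflux}, $0\notin\mathcal Z$, so $\mathcal Z$
is discrete.

After a small change of $z$, the steady state is therefore hyperbolic. Our
open set consists of the positive parameters for which it is hyperbolic and
has at least $N$ distinct unstable eigenvalues. Fix any point of this set.

\emph{Periodic solutions.} As the production rate decreases from $z$ to $0$,
the unstable dimension drops to zero. It changes at some isolated point $z_*$
of the corresponding set $\mathcal Z$, and zero is never an eigenvalue.
Proposition~\ref{hopf}(1) gives periodic solutions near the steady state.
Their components $s,y$ are positive. Then $x\ge0$ by the maximum principle for
the first equation of \eqref{scaled}.

\emph{Nonconvergence.} Let $\varphi_t$ be the semiflow. A solution that
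converges in $L^1$ converges in $\mathbf X$, by Proposition~\ref{global} and
parabolic smoothing, and its limit is the steady state. Its initial value thus
lies in $\varphi_n^{-1}(\mathcal M)$ for some integer $n\ge1$, where
$\mathcal M$ is a closed piece of the local stable manifold. This is a $C^1$
manifold of positive codimension in the hyperplane of given $S_Y$.

The derivative $D\varphi_n$ has dense range at every point, because the
adjoint variational equation has backward uniqueness (\cite{BT};
see also \cite[Sec.~7.3]{Henry}). It preserves $\av{\eps\sigma+\eta}$, so its
restriction to the kernel $\mathbf X_0$ of this functional has dense range in
$\mathbf X_0$. Suppose that $\varphi_n^{-1}(\mathcal M)$ contained a nonempty
relatively open subset of the class. The class is convex, so at a point of
that subset $D\varphi_n$ would map all differences of elements of the class
into a tangent space of $\mathcal M$. These differences span $\mathbf X_0$,
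which contradicts density of the range. So each of the closed sets
$\varphi_n^{-1}(\mathcal M)$ is nowhere dense in the class.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The hypothesis says that $\alpha,\eps\le1/R$. For large $R$, apply
Lemma~\ref{unstable} and then Lemma~\ref{dynamics}.
\end{proof}

\section{Example}

The preceding proof does not give a value of $R$. On an interval one can be
computed.

\begin{theorem}\label{hundred}
If $\Omega$ is an interval and $d_X=d_S\ge100\,d_Y$, then the conclusions of
Theorem~\ref{main} hold with $N=2$.
\end{theorem}

After rescaling, $\Omega=(-1,1)$. Again take $\delta=0$ and $M=1$. Here
$\alpha=\eps$ and $\tau=(1-\omega^2)/2$. Put $\zeta=\sqrt\lambda$ and
$\beta=\sqrt{\eps\lambda}$, so that $h_\lambda=\cosh\zeta\omega/\cosh\zeta$,
and let $h^o_\lambda=\sinh\zeta\omega/\sinh\zeta$.

In \eqref{fast}, the function $u=v-w$ satisfies $u''=\beta^2u$ and
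$u'(\pm1)=v'(\pm1)$. Testing the equation for $v$ against $h_\lambda$ and
$h_\lambda^o$ gives
\[
v'(1)-v'(-1)=-(1-\eps)\lambda\int h_\lambda\xi,\qquad
v'(1)+v'(-1)=-(1-\eps)\lambda\int h^o_\lambda\xi .
\]
So \eqref{fast} is equivalent to $\xi=bu+cv$ together with
\begin{equation}\label{loop}
\begin{aligned}
u&=-\frac{1-\eps}{2\eps}\left(\frac{\beta\cosh\beta\omega}{\sinh\beta}
\int h_\lambda\xi+\frac{\beta\sinh\beta\omega}{\cosh\beta}
\int h^o_\lambda\xi\right),\\
v&=(1-\eps)\lambda(\lambda-\Delta_D)^{-1}\xi .
\end{aligned}
\end{equation}
This is a compact fixed point problem for $(u,v)\in C^1\times C$. It is
holomorphic on $\Pi$, including $\lambda=0$.

\begin{proof}[Proof of Theorem~\ref{hundred}]
Choose $z$ so that $\Sigma=(-20\eps,20\eps)$. As $K\to0$, we have
$b\to\mathbf 1_\Sigma$ and $c\to0$ in $L^1$. So the fixed point problem
converges in norm to the one with $\xi=\mathbf 1_\Sigma u$. The latter has
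only the zero solution at $\lambda=0$. It has a solution with
$u=\cosh\beta\omega$ when
\begin{equation}\label{char}
\cosh\zeta+20E=0,\qquad
E=(1-\eps)\cdot\frac\beta{\sinh\beta}\cdot
\frac1{20\eps}\int_0^{20\eps}\cosh\beta\omega\,\cosh\zeta\omega\,d\omega .
\end{equation}
Write $\zeta=\log40+i\pi+\theta$ with $|\theta|\le0.38$. This disc lies in the
sector $0<\arg\zeta<\pi/4$, because $(\log40-\pi)/\sqrt2>0.386$. Equation
\eqref{char} becomes
\[
e^\theta-1=(E-1)-e^{-\theta}/1600 .
\]
On the disc, $|\zeta|\le5.23$ and $|\beta|\le0.523$, and $20\eps\le0.2$.
Majorizing the power series, we find that the three factors of $E$ differ
from $1$ by at most $0.01$, $0.049$ and
\[
\cosh(0.105)\,\frac{\sinh1.046}{1.046}-1<0.2,
\]
respectively. Hence $|E-1|\le1.01\cdot1.049\cdot1.2-1<0.28$. Also
$|e^{-\theta}|/1600<0.001$. On the boundary circle,
\[
|e^\theta-1|\ge1+2|\theta|-e^{|\theta|}>0.29 .
\]
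By Rouch\'e's theorem, \eqref{char} has a root in the disc. So there is a pair
of nonreal characteristic values with positive real part. By
Proposition~\ref{gs}, they persist for small $K$, and then for large $k$.
Lemma~\ref{dynamics} completes the proof.
\end{proof}

\section{Stable oscillations}

We next show that the oscillations can be attracting.

\begin{theorem}\label{stable}
Let $\Omega$ be an interval. There is $R$ such that, whenever
$d_X=d_S\ge R\,d_Y$, there is a nonempty open set of positive parameters for
which \eqref{model}--\eqref{bc} has a nonconstant, nonnegative periodic
solution that is exponentially orbitally stable in its class.
\end{theorem}

We keep the notation of the previous section. Define
\[
\Phi(p_1,p_2)=\frac{p_1+\sqrt{p_1^2+4p_2}}2,\qquad
n_i(\kappa)=\frac1{i!}\int_\R\partial_1^i\Phi(\kappa-\theta^2,1)\,d\theta,
\quad i=1,2,3 .
\]
Then $n_1>0$, $n_3=n_2'/3$, and
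\[
n_2(\kappa)=\int_0^\infty\big((\kappa-\theta)^2+4\big)^{-3/2}
\theta^{-1/2}\,d\theta .
\]
The last function is positive and tends to zero as $\kappa\to\pm\infty$. Fix
$\kappa$ at a maximum point, so that $n_3=0$. Our parameters are
\begin{equation}\label{params}
\ell=\gamma\eps,\qquad K=\ell^4,\qquad z=2(1+\kappa\ell^2),
\end{equation}
where $\gamma$ ranges over a short compact interval $J$ centered at
$\gamma_0=2\cosh(\pi)/n_1$. All estimates below are uniform in $\gamma\in J$.

The deviation of a solution from the steady state satisfies \eqref{eig} with
$\lambda$ replaced by $\partial_t$ and with $k\xi\sigma$ added to $\rho$. The
elimination in Lemma~\ref{fastlemma} turns this into
\begin{equation}\label{nonlin}
\eta=T_k(\partial_t)\eta+\mathcal S_k(\xi\sigma/q_k),\qquad
\xi=(\mathcal V(\partial_t)-I)\eta,\quad
\sigma=(\mathcal W(\partial_t)-I)\eta .
\end{equation}
The operators here converge as $k\to\infty$ in the sense required by
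Lemma~\ref{cont}. For $k=\infty$, the first equation says that
$s\xi+x\sigma-K\eta+\xi\sigma=0$. In other words, the perturbed concentrations
still satisfy $xs=Ky$. As before, this forces $v=0$ at the endpoints.

\begin{lemma}\label{scalarlimit}
For $k=\infty$, put $u=\ell^2U$, $v=\ell^3V$ and $\xi=\ell^3Z$, and regard
\eqref{nonlin} as an equation for $(U,V)\in C^1\times C$. As $\eps\to0$, its
terms of degree at most three converge in norm, locally uniformly on $\Pi$. In
the limit, $U$ is constant in space, $V$ is determined by $U$, and
\begin{equation}\label{scalar}
U+G(\partial_t)\Big(U+\frac{n_2}{n_1}U^2\Big)=0,\qquad
G(\lambda)=\frac g{\cosh\sqrt\lambda},\qquad g=\frac{\gamma n_1}2 .
\end{equation}
\end{lemma}

\begin{proof}
Near the profile \eqref{limit}, the relation $xs=Ky$ is equivalent to
\[
x=\ell^2\,\Phi\big((x-s-K)/\ell^2,\ x+y\big).
\]
Thus \eqref{nonlin} is equivalent to \eqref{loop}, with $\lambda=\partial_t$,
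together with the Taylor expansion
\[
Z=\sum_{i+j\ge1}\frac{\ell^{3j-1}}{i!\,j!}\,
\partial_1^i\partial_2^j\Phi(p_1,p_2)\,U^iV^j,
\]
taken at
\[
p_1=\kappa-\ell^2-(1+\kappa\ell^2)(\omega/\ell)^2,\qquad
p_2=(1+\kappa\ell^2)(1-\omega^2).
\]
Here $p_1\le\kappa$, $0\le p_2\le2$, and $p_1^2+4p_2=q^2/K\ge4$ by
\eqref{abc}. Therefore $\partial_2\Phi=(p_1^2+4p_2)^{-1/2}$ and its
derivatives are bounded, and the coefficients with $j\ge1$ tend to zero
uniformly. Direct differentiation also gives
\begin{equation}\label{tails}
|\partial_1^i\Phi(p_1,p_2)|\le\frac C{1+(\omega/\ell)^4},\qquad i=1,2,3 .
\end{equation}
Substitute $\omega=\ell\theta$ and use dominated convergence. The coefficient
of $U^i$ converges to $n_i$ times the point mass at $0$, uniformly against
bounded sets of Lipschitz functions.

The kernels in \eqref{loop} are Lipschitz. Since $\beta\to0$ and
$\ell/\eps=\gamma$, the map $Z\mapsto U$ converges in norm, from $L^1$ to
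$C^1$, to $Z\mapsto-\frac\gamma2\int h_\lambda Z$. As $n_3=0$ and
$h_\lambda(0)=1/\cosh\sqrt\lambda$, we obtain \eqref{scalar}.
\end{proof}

\begin{lemma}\label{scalarhopf}
For $\gamma\in J$, the only characteristic values of \eqref{scalar} in $\Pi$
are a simple conjugate pair. Their real part has the sign of
$\gamma-\gamma_0$. At $\gamma_0$ they equal $\pm2\pi^2i$, and $\re\Lambda<0$.
\end{lemma}

\begin{proof}
The roots of $1+G=0$ are
$\lambda=(\operatorname{arccosh}g+(2j+1)\pi i)^2$, $j\in\mathbb Z$. Since
$g=\cosh\pi$ at $\gamma_0$, only the sign of $\re\Lambda$ remains to be
checked.

Let $\lambda_0=2\pi^2i$, $n_*=n_2/n_1$ and $Q=G/(1+G)$. In \eqref{match} take
$U_{10}=1$. Then
\[
U_{20}=-n_*Q(2\lambda_0),\qquad U_{11}=-2n_*Q(0),\qquad
\Lambda G'(\lambda_0)+2n_*G(\lambda_0)(U_{11}+U_{20})=0 .
\]
Since $G(\lambda_0)/G'(\lambda_0)=-2\pi(1+i)\coth\pi$, we get
\[
\Lambda=-4\pi n_*^2\coth(\pi)\,(1+i)\big(2Q(0)+Q(2\lambda_0)\big).
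\]
Now $11<g<12$ and $|\cosh\sqrt{2\lambda_0}|\ge\sinh(\sqrt2\pi)>42$. Hence
$Q(0)>11/12$ and $|Q(2\lambda_0)|<12/30$. So the real part of
$(1+i)(2Q(0)+Q(2\lambda_0))$ exceeds $11/6-0.4\sqrt2>0$.
\end{proof}

Proposition~\ref{gs} concerns compact sets only, so we must also exclude
unstable eigenvalues of large modulus.

\begin{lemma}\label{high}
There is $R_0$ such that, for all small $\eps$, \eqref{fast} has no
characteristic values with $\re\lambda\ge0$ and $|\lambda|\ge R_0$. For each
such $\eps$ there is $R_1$ such that, for all large $k$, \eqref{eig} has no
eigenvalues with $\re\lambda\ge0$ and $|\lambda|\ge R_1$.
\end{lemma}

\begin{proof}
Throughout, $\re\lambda\ge0$ and $|\lambda|\ge1$.

\emph{The case $k=\infty$.} Here $Z=\ell^{-1}bU+cV$, with
$b=\partial_1\Phi\le1$ and $c\le\ell^2/2$. The operators
$\lambda(\lambda-\Delta_D)^{-1}$ are uniformly bounded in the maximum norm, so
$\|V\|_\infty\le C\ell^{-1}\|U\|_\infty$. By \eqref{tails},
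\[
|Z|\le\big(\ell^{-1}b\,\mathbf 1_{\{|\omega|\le1/2\}}+C\ell\big)\|U\|_\infty,
\qquad\|\ell^{-1}b\|_1\le C .
\]
In \eqref{loop} we have
$|h_\lambda|,|h^o_\lambda|\le Ce^{-(1-|\omega|)\sqrt{|\lambda|/2}}$. The two
factors in front of the integrals are at most $C(1+|\beta|)$ in modulus,
because $|\arg\beta|\le\pi/4$. Therefore
\[
\|U\|_\infty\le C\big(1+\sqrt{\eps|\lambda|}\big)
\Big(e^{-\sqrt{|\lambda|/8}}+\frac\ell{\sqrt{|\lambda|}}\Big)\|U\|_\infty .
\]
For large $|\lambda|$ and small $\eps$, this forces $U=0$, and then $V=0$.

\emph{The case of finite $k$.} Fix $\eps$. By uniqueness the steady state is
even, so $(x_k+y_k)'=-z\omega$. Differentiating the equation for $y_k$ gives
\[
-y_k'''+kq_ky_k'=-ks_kz\omega,\qquad y_k'(\pm1)=0 .
\]
By the maximum principle $|y_k'|\le z$, so $|s_k'|,|x_k'|\le2z$. By
Lemma~\ref{profile}, $s_k$ is bounded away from zero for large $k$. Let
\[
\mathcal E=|\lambda|\big(\|\xi\|_2^2+\|\eta\|_2^2\big)
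+\|\xi'\|_2^2+\|\eta'\|_2^2 .
\]
The two terms on the left of \eqref{energy} make an angle of at most $\pi/2$.
Hence
\[
\mathcal E\le C\big(\|\xi\|_2\|\xi'\|_2+\|\sigma\|_2\|\sigma'\|_2\big).
\]
Also $\sigma=-(\lambda-\Delta_N)(\eps\lambda-\Delta_N)^{-1}\eta$. Expansion in
Neumann eigenfunctions gives $\|\sigma\|_2\le\|\eta\|_2/\eps$ and
$\|\sigma'\|_2\le\|\eta'\|_2/\eps$. Thus
$\mathcal E\le C'|\lambda|^{-1/2}\mathcal E$, with $C'$ independent of $k$.
This bounds $|\lambda|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{stable}]
Apply Proposition~\ref{gs} twice: first as $\eps\to0$ with $k=\infty$, using
Lemma~\ref{scalarlimit}, and then as $k\to\infty$ with $\eps$ fixed, using
Lemma~\ref{fastlemma}. By Lemmas~\ref{scalarhopf} and~\ref{high}, for small
$\eps$ and then large $k$, the problem \eqref{eig} has a simple pair of
eigenvalues near $\pm2\pi^2i$ for each $\gamma\in J$, and all its other
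eigenvalues have negative real part. The real part of the pair is continuous
in $\gamma$, negative at the left endpoint of $J$, and positive at the right
endpoint. Let $\gamma_*$ be its last zero.

As $\eps\to0$, the values of $\gamma$ at which the pair for $k=\infty$ is
imaginary tend to $\gamma_0$. By Lemmas~\ref{cont} and~\ref{scalarhopf},
$\re\Lambda<0$ at all these values when $\eps$ is small. For fixed $\eps$,
they are the only possible limit points of $\gamma_*$ as $k\to\infty$. So
Lemma~\ref{cont}, applied to \eqref{nonlin}, gives $\re\Lambda<0$ at
$\gamma_*$ for large $k$.

By Proposition~\ref{hopf}(2), there is an exponentially orbitally stable
periodic solution for $\gamma$ slightly above $\gamma_*$. Such an orbit
persists under small changes of all parameters, including a change to
$\delta>0$. It is nonnegative by the argument in Lemma~\ref{dynamics}.
\end{proof}

\section{Appendix}

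\subsection{Proof of Proposition~\ref{global}: boundedness}

We use the $L^p$ method described in \cite{Pierre}. After a shift in time, the
initial data are smooth. Let $L_j=j\partial_t-\Delta_N+1$ for
$j\in\{1,\eps\}$, and let $G_j$ be its inverse with zero initial data. The
function $f=s+y$ is nonnegative and bounded in $L^1(\Omega)$, uniformly in
time. Moreover,
\[
L_\eps s\le Cf,\qquad L_1y+L_\eps s=f .
\]
For $T$ in the interval of existence and a fixed small $\theta>0$, put
\[
\|f\|=\|e^{-\theta(T-t)}f\|_{L^p(\Omega\times(0,T))}.
\]
The constants below do not depend on $T$. Since $p>1+m/2$, heat kernel
estimates give $e^{-\theta(T-t)}G_jf\le C\|f\|$ pointwise. Also $G_jf$ is
bounded in $L^1(\Omega)$, uniformly in time. By interpolation,
$\|G_jf\|\le C\|f\|^{1-1/p}$.

By comparison, $0\le s\le C(1+G_\eps f)$. On functions with zero initial data,
\[
G_1L_\eps=\eps I+(1-\eps)(1-\Delta_N)G_1,
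\]
and this operator is bounded for $\|\cdot\|$ by maximal $L^p$ regularity. So
$\|y\|\le C(1+\|s\|+\|G_1f\|)$. Combining these estimates gives
$\|f\|\le C(1+\|f\|^{1-1/p})$, and hence $\|f\|\le C$.

Taking $t=T$ in the pointwise estimate shows that $s$ is bounded. The same
estimate for the Dirichlet problem, applied to
$\alpha x_t-\Delta x\le z+kKf$, bounds $x$. Finally, $L_1y\le f+kxs$ bounds
$y$. A bounded solution continues for all time.\qed

\subsection{Proof of Proposition~\ref{global}: equal diffusion}

This is the weighted $L^1$ estimate of \cite{Russo,AS}. Let $\eps=1$, and let
$(\xi,\sigma,\eta)$ be the difference between the solution and the steady
state $(x_*,s_*,y_*)$ in its class. Then $w=\sigma+\eta$ solves the Neumann
heat equation and has mean zero, so it decays exponentially. The difference of
the reaction rates is
\[
k\big(s\xi-(x_*+K)\eta+x_*w\big).
\]
Kato's inequality holds for both boundary conditions. For $\theta>0$ it gives
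\[
\frac d{dt}\big(\alpha\|\xi\|_1+(1+\theta)\|\eta\|_1\big)
\le-(\delta-\theta k\sup s)\|\xi\|_1-\theta kK\|\eta\|_1+C\|w\|_1 .
\]
Choose $\theta$ with $\theta k\sup s<\delta$ and apply Gronwall's
inequality.\qed

\end{document}
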